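# Learning $k$-qubit Quantum Operators from Single Copies: Adaptivity Reduces $10^k$ to $8^k$

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a classifier may read $k$ out of $d$ qubits and that the training samples are measured one at a time. If the relevant qubits are known, then $\Theta(8^k/\epsilon^2)$ samples are necessary and sufficient, whether or not the measurements are adaptive. We ask what it costs not to know these qubits. For classical juntas, the cost is an additive $O(k\log d/\epsilon^2)$.

We show that the quantum answer depends on adaptivity. For $d\ge 9k/5$, every nonadaptive learner needs $\Omega(10^k/\epsilon^2)$ samples, even with arbitrary entangled measurements on each sample. Single-qubit Pauli measurements attain this rate, and the threshold $9/5$ is sharp. In contrast, we give an adaptive agnostic learner that uses $\tilde O(8^k k\log d/\epsilon^4)$ samples, and the base $8$ is optimal. With an extra factor of $d$, a learner can output a $k$-qubit measurement and estimate all $k$-qubit marginals. At constant accuracy and $d=2^{o(k)}$, this improves the $10^k$ bound for overlapping tomography by an exponential factor.

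## I. Introduction

Heidari and Szpankowski (2023) introduced a quantum analogue of agnostic junta learning. The learner receives labeled $d$-qubit states and must predict labels almost as well as the best measurement on $k$ qubits. Their algorithm measures each qubit of each sample in a random Pauli basis and reconstructs the marginals of a signed average state. It then selects the marginal with the largest trace norm. No quantum memory is needed between samples.

This task has two parts: finding the $k$ qubits, and learning a measurement on them. Classically, the two costs simply add, since one sample can be examined on every subset of coordinates. For quantum samples they conflict. The optimal way to learn on a given set of qubits uses bases that are entangled across that set, and such bases for overlapping sets are incompatible. Single-qubit measurements serve all sets at once, but they need about $10^k$ samples instead of $8^k$. This leads to our question.

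*Does hiding the location of the $k$ qubits change the base of the exponential in the sample complexity?*

One might try to locate the qubits first and learn afterwards. In the agnostic setting, this plan meets an obstacle. The quality of a set is a trace norm, while the quantity that is cheap to estimate on all sets is a Hilbert–Schmidt norm. The two can differ by a factor of $2^{k/2}$, and exponentially many overlapping sets can look equally promising.

**Contributions:** We show that the base changes for nonadaptive learners and does not change for adaptive ones. Theorem 1 gives an adaptive learner with $\tilde O(8^k k\log d/\epsilon^4)$ samples and no assumption on the states. It also gives a proper learner, with an additional factor of $d$. Theorem 2 determines the nonadaptive rate. Its base is $10$ for $k/d\le 5/9$, is smaller beyond that point, and reaches $8$ at $k=d$.

Our algorithm does not rank the sets by quality. It trains one predictor against all remaining sets, using a random one at each step. The gradient of the training objective is a residual operator. If the residual has a small Hilbert–Schmidt norm on a set, then no measurement on that set is much better than the trained predictor. Pauli measurements test this condition on all sets at once, so half of the sets can be discarded in each round.

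Our lower bounds also correct the rate $O(k4^k\epsilon^{-2}\log d)$ stated by Heidari and Szpankowski (2023) for their circuit. Their concentration step treats the one-sample estimate of a Pauli expectation as bounded by one. For a Pauli operator of weight $w$, that estimate has second moment $3^w$.

### A. Related Works

The learning model is due to Heidari et al. (2021). Das and Magner (2026) separate nonadaptive single-copy learners from entangled learners for other measurement classes. With joint measurements on many samples, the shadow tomography of Jeronimo et al. (2026), applied to the Pauli operators at accuracy $\epsilon2^{-k}$, solves our problem with $O(4^k(k\log d)^2/\epsilon^2)$ samples. We consider only single-copy measurements.

Single-copy tomography of $k$ qubits has complexity $\Theta(8^k/\epsilon^2)$, with or without adaptivity (Kueng et al., 2017; Chen et al., 2023). Estimating all $k$-qubit marginals is called overlapping tomography (Cotler and Wilczek, 2020). To our knowledge, the best single-copy base known for that task, and for ours, is that of the bound $O(10^k\epsilon^{-2}\log(\binom dk/\delta))$ of Yu (2020). Acharya et al. (2025) prove a tomography lower bound of $\Omega(10^k/(\sqrt k\epsilon^2))$ when only single-qubit measurements are allowed. We borrow their use of high-weight Pauli perturbations and of sharp matrix concentration. Our lower bound allows all measurements on a sample and loses no factor of $\sqrt k$.

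Adaptivity is known to help for two-copy Pauli shadow tomography (Chen, Gong and Zhang, 2024) and for structured families of states (Goldar et al., 2026). Our separation concerns single copies and arbitrary states.

Several ingredients come from earlier work. The estimators are classical shadows (Huang et al., 2020), and the moment $30^k$ in Lemma 2 is a rescaling of the $7.5^k$ of Huang, Wang and Xu (2026). Training against a residual follows agnostic boosting (Kalai and Kanade, 2009), and halving follows median elimination (Even-Dar et al., 2006). The least-squares step is in the manner of Koltchinskii et al. (2011). The lower bounds use the trace of the Fisher information, as in Gill and Massar (2000), and sums of squared Pauli expectations, as in Chen, Gong and Ye (2024). Ippoliti (2023) used GHZ bases to estimate Pauli operators of high weight.

## II. Model Formulation

**Notations:** Let $N=2^k$ and $\ell=\lfloor\log_2\binom dk\rfloor+1$. The letter $J$ always denotes a $k$-element subset of $[d]$. Let $\mathcal P_J$ be the set of $4^k$ tensor products of $\sigma^0,\dots,\sigma^3$ supported in $J$, and let $|P|$ be the size of the support of $P$. For an operator $A$ on $d$ qubits, $A_J$ is its partial trace onto $J$, and $\tau(A)=2^{-d}\operatorname{tr}A$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

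### A. Quantum Learning Model

A sample consists of a label $y\in\{\pm1\}$, drawn with probability $p_y$, and one copy of a $d$-qubit state $\rho_y$. The probabilities and the states are unknown and arbitrary. Put
$$\rho=\sum_y p_y\rho_y,\qquad F=\sum_y y\,p_y\rho_y .$$
A predictor is a Hermitian operator $G$ with $\|G\|\le1$, representing the measurement $\{(I\pm G)/2\}$. It is a $k$-qubit predictor if it acts as the identity outside some $J$. The probability of mislabeling, and its minimum over $k$-qubit predictors, are
$$L_{0-1}(G)=\tfrac12-\tfrac12\operatorname{tr}(FG),\qquad \mathsf{opt}_k=\tfrac12-\tfrac12\max_J\|F_J\|_1 .\tag{1}$$
These identities follow from Born's rule and the duality of the trace and operator norms (Heidari and Szpankowski, 2023).

**Definition 1.** A *single-copy learner* sees the labels and measures each sample with an arbitrary POVM on its $d$ qubits, keeping only classical information. It is *nonadaptive* if the POVMs depend only on the labels and on private randomness. It is *adaptive* if they may also depend on earlier outcomes.

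**Definition 2.** A learner *$(\epsilon,\delta)$-learns* if, for all $(p_y,\rho_y)$, its output satisfies $L_{0-1}(G)\le\mathsf{opt}_k+\epsilon$ with probability at least $1-\delta$. It is *proper* if its output is always a $k$-qubit predictor.

We count samples and place no limit on computation. All our lower bounds apply to improper learners as well.

Estimating all marginals suffices for proper learning. Suppose that $\|\hat F_J-F_J\|_1\le\epsilon$ for every $J$. Choose $J$ maximizing $\|\hat F_J\|_1$ and let $G=\operatorname{sign}(\hat F_J)\otimes I$. Then
$$\operatorname{tr}(FG)\ge\|\hat F_J\|_1-\epsilon\ge\max_{J'}\|F_{J'}\|_1-2\epsilon .\tag{2}$$

## III. Main Results

Throughout, $1\le k\le d$ and $\epsilon,\delta\in(0,1/2)$, and $\epsilon_0$ is a small absolute constant. Our main result concerns adaptive learners.

**Theorem 1.**

*(a) An adaptive single-copy learner (Algorithm 1) $(\epsilon,\delta)$-learns with*
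$$O\Big(\frac{8^k}{\epsilon^4}\,\ell\log\frac{\ell}{\delta}\Big)\ \text{ samples.}$$

*(b) An adaptive single-copy procedure estimates every $F_J$ to trace-norm error $\epsilon$, with probability at least $1-\delta$, from*
$$O\Big(\frac{8^k}{\epsilon^4}\,\ell\,\big(d+\log\tfrac1\delta\big)\Big)\ \text{ samples.}$$
*Hence it learns properly. It uses only single-qubit Pauli measurements and Clifford measurements on $k$ qubits.*

*(c) For $\epsilon\le\epsilon_0$ and $\delta=1/3$, every single-copy learner needs $\Omega(8^k/\epsilon^2)$ samples.*

Part (c) is the classification counterpart of the tomography bound of Chen et al. (2023). To describe nonadaptive learners, define
$$\Gamma(k,d)=\max_{0\le w\le k}\binom kw9^w\kappa_w,\qquad 
\kappa_w=\begin{cases}1,&w\le d/2,\\ 2^{-d}\binom dw,& w>d/2.\end{cases}$$

**Theorem 2.**

*(a) Random single-qubit Pauli measurements suffice for proper $(\epsilon,\delta)$-learning with*
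$$O\Big(\frac{10^k+30^{k/2}\log(\binom dk/\delta)}{\epsilon^2}\Big)\ \text{ samples.}$$

*(b) For $d\ge9k/5$, $\epsilon\le\epsilon_0$ and $\delta=1/3$, every nonadaptive learner needs $\Omega(10^k/\epsilon^2)$ samples.*

*(c) For $k\le d\le2k$, $\epsilon\le\epsilon_0$ and $\delta=1/3$, the nonadaptive sample complexity is $\Gamma(k,d)/\epsilon^2$ up to factors polynomial in $k$.*

Thus the nonadaptive complexity is $\Theta(10^k/\epsilon^2)$ throughout the range $1.8k\le d\le\exp(1.8^k)$. For fixed $\epsilon\le\epsilon_0$ and $\log d=2^{o(k)}$, the adaptive complexity is $8^{k+o(k)}$.

Part (c) shows that the threshold $9/5$ is sharp. The terms $\binom kw9^w$ are exponentially smaller than $10^k$ unless $w/k$ is close to $0.9$. If $k/d$ tends to a limit above $5/9$, then $\kappa_w$ is exponentially small for those $w$, so the base falls below $10$.

The same arguments apply to unlabeled states.

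**Proposition 1.** *Consider estimating all $k$-qubit marginals of a $d$-qubit state to trace-norm error $\epsilon$, with probability $2/3$, by single-copy measurements.*

*(a) Adaptively, $O(8^k\ell d/\epsilon^4)$ copies suffice.*

*(b) Nonadaptively, $\Omega(10^k/\epsilon^2)$ copies are needed if $d\ge9k/5$ and $\epsilon\le\epsilon_0$.*

*(c) Even adaptively, $\Omega(10^k/\epsilon^2)$ copies are needed if $d\ge2k$ and $\epsilon\le c3^{-k}$.*

In particular, the bound in (a) cannot be improved to $8^k\,\mathrm{poly}(d)/\epsilon^2$.

### A. Pauli Norms and the Learning Loss

For a Hermitian operator $A$ and a nonempty family $V$ of $k$-sets, define the seminorms
$$\nu_J(A)=\Big(\sum_{P\in\mathcal P_J}\operatorname{tr}(AP)^2\Big)^{1/2},\qquad 
\nu_V(A)=\Big(\frac1{|V|}\sum_{J\in V}\nu_J(A)^2\Big)^{1/2}.$$
By Parseval's identity, $\nu_J(A)=\sqrt N\|A_J\|_2\ge\|A_J\|_1$.

For $\|G\|<1$, let $K_\pm=\epsilon(I\mp G)^{-1}$. Our training objective and its gradient are
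$$\Psi(G)=\operatorname{tr}(FG)-\epsilon\operatorname{tr}\big(\rho(K_++K_-)\big),\qquad 
R(G)=F-K_+\rho K_++K_-\rho K_- .$$
We call $R(G)$ the *residual*. The predictors will stay in $\mathcal D=\{G:\|G\|\le1-\epsilon/2\}$, where $0\le K_\pm\le2I$. The next lemma shows that a small residual on $J$ limits every measurement on $J$.

**Lemma 1.** *Let $G_1,\dots,G_T\in\mathcal D$, let $(\pi_t)$ be a probability vector, and put $R_t=R(G_t)$ and $\bar R=\sum_t\pi_tR_t$. For every $J$,*
$$\|F_J\|_1\le\nu_J(\bar R)+\sum_t\pi_t\big(\Psi(G_t)+|\operatorname{tr}(R_tG_t)|\big)+8\epsilon .$$

*Proof.* For $G\in\mathcal D$, the operator $F-R(G)$ is a difference of two positive operators. Hence $\|(F-R(G))_J\|_1\le\operatorname{tr}(\rho(K_+^2+K_-^2))$. Since $K_\pm^2(I\mp G)=\epsilon K_\pm$,
$$K_+^2+K_-^2=G(K_+^2-K_-^2)+\epsilon(K_++K_-).$$
The operators $K_\pm$ commute with $G$, so
$$\operatorname{tr}\big(\rho(K_+^2+K_-^2)\big)=\Psi(G)-\operatorname{tr}(R(G)G)+2\epsilon\operatorname{tr}\big(\rho(K_++K_-)\big).$$
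The last term is at most $8\epsilon$. Average over $t$ and use $\|\bar R_J\|_1\le\nu_J(\bar R)$. ∎

The residual depends on the unknown states, but it can be sampled. A *source* for $A$ consumes one sample and returns a real number $s$ with $|s|\le12$ and a $d$-qubit system, whose conditional state $\omega$ satisfies $\mathbb E[s\omega]=A$. A source followed by a measurement is a single POVM on the sample.

Returning $s=y$ and the untouched state is a source for $F$. To obtain a source for $R(G)$ with $G\in\mathcal D$, choose one of the following uniformly at random.

1. Return $s=3y$ and the untouched state.
2. Apply the instrument with Kraus operators $K_+/2$ and $(I-K_+^2/4)^{1/2}$. Return $s=-12$ on the first outcome and $s=0$ on the second.
3. Do the same with $K_-$, returning $s=12$ on the first outcome.

Drawing $t\sim\pi$ beforehand gives a source for $\bar R$.

### B. Estimating the Pauli Norms

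Run a source for $A$. Measure each qubit $i$ in an independent uniform Pauli basis $b_i\in\{1,2,3\}$, with outcome $o_i=\pm1$. Set
$$x_P=\prod_{i\in\operatorname{supp}P}3o_i\,\mathbf 1\{P_i=\sigma^{b_i}\},\qquad x_J=(x_P)_{P\in\mathcal P_J}.$$

**Lemma 2.** *The vector $s\,x_J$ has mean $(\operatorname{tr}(AP))_{P\in\mathcal P_J}$. Its covariance $\Sigma$ satisfies $\operatorname{tr}\Sigma\le C10^k$ and $\operatorname{tr}(\Sigma^2)\le C30^k$.*

*Proof.* The mean follows from $\mathbb E[x_P\mid\omega]=\operatorname{tr}(\omega P)$. The first bound holds because $\|x_J\|^2=(1+9)^k$.

For two independent runs,
$$\langle x_J,x'_J\rangle=\prod_{i\in J}\big(1+9o_io_i'\mathbf 1\{b_i=b_i'\}\big).$$
Given the two states, the expected square is the expectation of $O^{\otimes k}$ in $\omega_J\otimes\omega'_J$, where
$$O=\frac23I+\frac19\sum_{b=1}^3(I+9\sigma^b\otimes\sigma^b)^2=28I+2\sum_{b=1}^3\sigma^b\otimes\sigma^b .$$
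The eigenvalues of $O$ are $30$ and $22$. The covariance is dominated by the second-moment matrix, so $\operatorname{tr}(\Sigma^2)\le\mathbb E\langle sx_J,s'x_J'\rangle^2\le12^4\,30^k$. ∎

Estimating the length of the mean is therefore cheaper than estimating the mean itself. What matters below is that $\sqrt{30}<8$. From now on, $\beta\le1/e$ is a failure probability and $\lambda=\log(1/\beta)$.

**Lemma 3.** *Given a family $V$, a source for $A$ and a known Hermitian operator $A_0$, one can select $V^-\subseteq V$ of size $\lceil|V|/2\rceil$ from $O(30^{k/2}\lambda/\epsilon^2)$ samples with the following guarantee. For each fixed $J_0$, with probability at least $1-5\beta$,*
$$J_0\in V^-\ \Longrightarrow\ \nu_{J_0}(A-A_0)\le4\nu_V(A-A_0)+2\epsilon .$$

*Proof.* Write $\nu_J$ and $\nu_V$ for the seminorms of $A-A_0$. Take two independent batches of $m=\lceil C30^{k/2}/\epsilon^2\rceil$ runs. In each batch, average the vectors $s\,x_J-(\operatorname{tr}(A_0P))_{P\in\mathcal P_J}$. The inner product of the two averages has mean $\nu_J^2$. By Lemma 2 and $\|\Sigma\|^2\le\operatorname{tr}(\Sigma^2)$, its variance is at most
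$$\frac{2\nu_J^2\|\Sigma\|}{m}+\frac{\operatorname{tr}(\Sigma^2)}{m^2}\le\frac{(\nu_J^2+\epsilon^2)^2}{100}.$$
By Chebyshev's inequality, the median $Y_J$ of $O(\lambda)$ repetitions satisfies
$$|Y_J-\nu_J^2|\le\tfrac12(\nu_J^2+\epsilon^2)\tag{3}$$
with probability at least $1-\beta$. The same runs serve every $J$. Let $V^-$ consist of the $\lceil|V|/2\rceil$ sets with the smallest $Y_J$.

By Markov's inequality, with probability at least $1-5\beta$, (3) holds for $J_0$ and for at least three quarters of $V$. At most a quarter of $V$ has $\nu_J>2\nu_V$. So at least half of $V$, and hence all of $V^-$, has $Y_J\le6\nu_V^2+\epsilon^2/2$. If $J_0\in V^-$, then (3) gives $\nu_{J_0}^2\le12\nu_V^2+2\epsilon^2$. ∎

### C. Creating the Predictor

Entangled measurements enter through the following estimator. Run a source for $A$, draw $J$ uniformly from $V$, and measure the qubits of $J$ in a uniformly random Clifford basis. If the observed basis vector is $v$, set
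$$X=sN\big((N+1)|v\rangle\langle v|-I_J\big)\otimes I .\tag{4}$$
Define the linear map $\mathcal T_V(A)=\frac N{|V|}\sum_{J\in V}A_J\otimes I$. It is self-adjoint for the trace inner product, and $\operatorname{tr}(A\mathcal T_V(A))=\nu_V(A)^2$.

**Lemma 4.** *The estimator (4) satisfies*
$$\mathbb EX=\mathcal T_V(A),\quad \|X\|\le12N^2,\quad \mathbb EX^2\le CN^3I,\quad \mathbb E\big[\operatorname{tr}(AX)^2\big]\le CN^3\nu_V(A)^2 .$$

*Proof.* Write $S=(N+1)|v\rangle\langle v|-I_J$. Then $\|S\|=N$ and $S^2=(N^2-1)|v\rangle\langle v|+I_J$. The Clifford group is a $2$-design, so $\mathbb E[|v\rangle\langle v|\mid\omega,J]=(I_J+\omega_J)/(N+1)$. Conditionally, therefore, $\mathbb ES=\omega_J$ and $\mathbb ES^2\le2NI_J$. This gives the first three claims. For the last, use
$$\operatorname{tr}(A_JS)^2\le\|A_J\|_2^2\|S\|_2^2\le2N\nu_J(A)^2 .\qquad∎$$

None of these bounds depends on $d$ or on $|V|$.

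We now run stochastic gradient ascent on $\Psi$. Let
$$\eta=\frac{c\,\epsilon^3}{N^3\lambda},\qquad T=\Big\lceil\frac1{\eta\epsilon}\Big\rceil,\qquad \pi_t=\frac{2t-1}{T^2},$$
and start from $G_1=0$. Step $t\le T$ uses two runs of the source for $R_t=R(G_t)$. The first run produces $X'_t$ by (4). On the second, we measure $\{(I\pm G_t)/2\}$, obtain $o=\pm1$, and put $X''_t=s\,o\,G_t$. The update is
$$G_{t+1}=\operatorname{clip}\big(G_t+\eta(X'_t+X''_t)\big),\tag{5}$$
where clip truncates each eigenvalue to $[-1+\epsilon/2,\,1-\epsilon/2]$. The two directions control the two residual terms in Lemma 1. We measure their combined size by
$$\gamma_t=\big(\nu_V(R_t)^2+\operatorname{tr}(R_tG_t)^2\big)^{1/2}.$$

**Lemma 5.** *With probability at least $1-2\beta$,*
$$\sum_{t=1}^T\pi_t\big(\Psi(G_t)+5\gamma_t\big)\le\Psi(G_{T+1})+C\epsilon .$$

The proof is in Appendix A. The lemma does not claim that the residual becomes small. It says that a large residual is matched by an equally large gain in the objective.

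### D. Algorithm and Proof of the Upper Bounds

> **Algorithm 1: Learning by halving**
>
> 1. Set $\beta=\delta/(8\ell)$, and let $V$ be the family of all $k$-sets.
> 2. While $V$ is nonempty:
>    - Run (5) on $V$ and store $G_{T+1}$.
>    - Apply Lemma 3 to $A=\bar R=\sum_t\pi_tR_t$ and $A_0=0$, with fresh samples.
>    - Replace $V$ by $V\setminus V^-$.
> 3. Test each stored predictor on $O(\lambda/\epsilon^2)$ fresh samples. Return the one with the smallest empirical loss.

**Proof of Theorem 1(a):** There are $\ell$ rounds. Each uses $2T+O(30^{k/2}\lambda/\epsilon^2)=O(8^k\lambda/\epsilon^4)$ samples, including its share of Step 3.

Fix $J^*$ maximizing $\|F_J\|_1$. With probability at least $1-8\ell\beta=1-\delta$, the following hold for every round: the conclusion of Lemma 5, that of Lemma 3 for $J_0=J^*$, and accuracy $\epsilon$ of the test in Step 3. The last follows from Hoeffding's inequality.

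Consider the round in which $J^*$ is removed. By the triangle inequality, $\nu_V(\bar R)\le\sum_t\pi_t\gamma_t$. Hence $\nu_{J^*}(\bar R)\le4\sum_t\pi_t\gamma_t+2\epsilon$. Lemmas 1 and 5 now give
$$\|F_{J^*}\|_1\le\sum_t\pi_t\big(\Psi(G_t)+5\gamma_t\big)+10\epsilon\le\Psi(G_{T+1})+C\epsilon\le\operatorname{tr}(FG_{T+1})+C\epsilon .$$
By (1), the predictor stored in this round has loss at most $\mathsf{opt}_k+C\epsilon$. Step 3 loses at most $2\epsilon$ more. Rescaling $\epsilon$ completes the proof. ∎

**Proof of Theorem 1(b) and Proposition 1(a):** We keep the halving and replace the ascent by least squares. Set $\beta=\delta/(6\ell\binom dk)$, so that $\lambda=O(d+\log\frac1\delta)$. In each round, let $\bar X$ be the average of $m=\lceil CN^3(d+\lambda)/\epsilon^4\rceil$ independent copies of (4) for $A=F$.

We use the matrix Bernstein inequality (Tropp, 2012). For i.i.d. Hermitian $2^d\times2^d$ matrices with $\|X\|\le a$ and $\|\mathbb EX^2\|\le b$, it gives
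$$\|\bar X-\mathbb EX\|\le C\Big(\sqrt{\frac{b(d+\lambda)}m}+\frac{a(d+\lambda)}m\Big)$$
with probability at least $1-\beta$. By Lemma 4, on this event $\|\bar X-\mathcal T_V(F)\|\le\epsilon^2/4$.

Let $\hat F$ minimize $\nu_V(A)^2-2\operatorname{tr}(A\bar X)$ over Hermitian $A$ with $\|A\|_1\le1$. Since $F$ is feasible, comparing the two objective values yields
$$\nu_V(\hat F-F)^2\le2\operatorname{tr}\big((\hat F-F)(\bar X-\mathcal T_V(F))\big)\le4\|\bar X-\mathcal T_V(F)\|\le\epsilon^2 .$$
Apply Lemma 3 with $A=F$ and $A_0=\hat F$. For each $J\in V^-$, record $\hat F_J$ and remove $J$ from $V$.

By a union bound over rounds and sets, all recorded estimates satisfy $\|\hat F_J-F_J\|_1\le6\epsilon$ with probability at least $1-\delta$. Rescale $\epsilon$ and use (2). Proposition 1(a) is the case $p_{+1}=1$. ∎

**Proof of Theorem 2(a):** We use the mean estimator of Lugosi and Mendelson (2019). From $n\ge C\lambda$ i.i.d. vectors with covariance $\Sigma$, it achieves Euclidean error at most
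$$C\Big(\sqrt{\operatorname{tr}\Sigma/n}+\sqrt{\|\Sigma\|\lambda/n}\Big)\tag{6}$$
with probability at least $1-\beta$. Apply it to $y\,x_J$ for every $J$, with $\beta=\delta/(2\binom dk)$. Lemma 2 gives $\operatorname{tr}\Sigma\le C10^k$ and $\|\Sigma\|\le C30^{k/2}$. The Euclidean error bounds the trace-norm error, so (2) applies. ∎

### E. Lower Bounds

Choose $\alpha_0=0$ and $\alpha_1,\dots,\alpha_k\ge0$ with $\sum_w\binom kw3^w\alpha_w^2=1$, and write $\alpha_P=\alpha_{|P|}$. For independent standard Gaussians $z_P$ and a state $\omega$, define
$$W_J=\sum_{P\in\mathcal P_J}\alpha_Pz_PP,\qquad Q_J(\omega)=\sum_{P\in\mathcal P_J}\alpha_P^4\operatorname{tr}(\omega P)^2 .$$
The hard instance hides $W_J$ on a uniformly random set $J$. The quantity $Q_J(\omega)$ controls how much an outcome with POVM element proportional to $\omega$ reveals about it.

**Lemma 6.** *Suppose that $\mathbb E\|W_J\|\le K$ with $K\ge1$, and that $\epsilon\le c/K$. Then $(\epsilon,1/3)$-learning requires at least $c/(B\epsilon^2)$ samples, where*
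$$B=\max_{J,\omega}Q_J(\omega)\ \text{ for adaptive learners},\qquad B=\max_\omega\mathbb E_JQ_J(\omega)\ \text{ for nonadaptive learners}.$$

To bound $K$, we use Bandeira et al. (2023, Eq. (1.11)). A Gaussian series $W=\sum_iz_iA_i$ of Hermitian $N\times N$ matrices satisfies
$$\mathbb E\|W\|\le C\Big(\big\|\textstyle\sum_iA_i^2\big\|^{1/2}+\|\operatorname{Cov}W\|^{1/2}\log^{3/2}N\Big),$$
where $\operatorname{Cov}W$ is the covariance matrix of the entries. On $k$ qubits the matrices $P/\sqrt N$ are orthonormal, so
$$\mathbb E\|W_J\|\le C\big(1+k^{3/2}2^{k/2}\max_w\alpha_w\big).\tag{7}$$

The average over $J$ depends on the sector lengths $S_w(\omega)=\sum_{|P|=w}\operatorname{tr}(\omega P)^2$, where $P$ ranges over $d$-qubit Pauli operators. Let $b_{n,p}$ denote the binomial mass function.

**Lemma 7.** *(a) For every state $\omega$ and $0\le p\le1/2$, we have $\sum_wS_w(\omega)p^w(1-p)^{d-w}\le1$.*

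*(b) If $d\ge9k/5$ and $p=0.9k/d$, then $b_{k,0.9}(w)\le C\,b_{d,p}(w)$ for all $w$.*

Part (a) is the standard relation between sector lengths and subsystem purities. Lemmas 6 and 7 are proved in Appendices B and C.

**Proof of Theorem 1(c):** Take $\alpha_w^2=1/(4^k-1)$ for $w\ge1$. Then (7) gives $K=O(1)$. Since $\sum_{P\in\mathcal P_J}\operatorname{tr}(\omega P)^2=2^k\operatorname{tr}(\omega_J^2)\le2^k$, we have $B\le C8^{-k}$. Apply Lemma 6. ∎

**Proof of Theorem 2(b):** Take $\alpha_w^2=3^w/(10^k-1)$ for $w\ge1$. Again (7) gives $K=O(1)$. A fixed support of size $w$ lies in $J$ with probability $\binom kw/\binom dw$, and $\binom kw9^w=10^kb_{k,0.9}(w)$. With $p=0.9k/d\le1/2$, Lemma 7 gives
$$\mathbb E_JQ_J(\omega)=\frac{10^k}{(10^k-1)^2}\sum_{w=1}^k\frac{S_w(\omega)}{\binom dw}b_{k,0.9}(w)\le\frac C{10^k}\sum_wS_w(\omega)p^w(1-p)^{d-w}\le\frac C{10^k}.\tag{8}$$
Apply Lemma 6. ∎

The remaining parts of Proposition 1 are proved in Appendix D.

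### F. The Transition at $k/d=5/9$

**Proof of Theorem 2(c):** We begin with the lower bound. A binomial distribution with $n$ trials has mass at least $1/(n+1)$ at its mode. Lemma 7(a) with $p=\min(w/d,1/2)$ therefore gives
$$S_w(\omega)\le(d+1)\binom dw\Big/\kappa_w .$$
Let $w$ attain the maximum in $\Gamma=\Gamma(k,d)$; note that $w\ge1$. Put $m=\binom kw3^w$, take $\alpha_w^2=1/m$, and set the other coefficients to zero. Then
$$\mathbb E_JQ_J(\omega)=\frac{S_w(\omega)\binom kw}{m^2\binom dw}\le\frac{d+1}{\Gamma}.$$

It remains to check that $K=O(1)$. Let $u=\lceil3k/4\rceil$, which is a mode of $b_{k,3/4}$. The sequence $2^{-j}\binom ju$ is nondecreasing for $j\le2u$, so $\kappa_u\ge2^{-k}\binom ku$. Hence
$$3^km\ge\Gamma\ge2^{-k}\Big(\binom ku3^u\Big)^2\ge\frac{8^k}{(k+1)^2}.$$
Thus $2^k/m$ is exponentially small, and (7) and Lemma 6 apply.

For the upper bound, draw $h$ uniformly from $\{0,\dots,d\}$ for each sample. Take the stabilizer group of $|\mathrm{GHZ}_h\rangle\otimes|0\rangle^{\otimes(d-h)}$, where $|\mathrm{GHZ}_h\rangle=(|0^h\rangle+|1^h\rangle)/\sqrt2$ and this factor is absent for $h=0$. Conjugate the group by a uniform permutation of the qubits and by independent uniform single-qubit Clifford gates. Measure all of its elements, which commute.

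By symmetry, the probability $f_w$ that a given Pauli operator is measured depends only on its weight $w$. For $h=0$, the group has $\binom dw$ elements of weight $w$. For $w>d/2$, take $h=2w-d$. The GHZ group has at least $2^{h-1}$ elements of full weight. So the whole group has at least
$$2^{h-1}\binom{2(d-w)}{d-w}\ge\frac{2^{d-1}}{d+1}$$
elements of weight $w$. Dividing these counts by $(d+1)\binom dw3^w$ shows that $1/f_w\le2(d+1)^23^w\kappa_w$ for all $w$.

Estimate $\operatorname{tr}(FP)$ by $y/f_{|P|}$ times the outcome of $P$ when $P$ is measured, and by zero otherwise. This estimate is unbiased, and on each $J$ its covariance satisfies
$$\|\Sigma\|\le\operatorname{tr}\Sigma\le\sum_w\binom kw\frac{3^w}{f_w}\le2(k+1)(d+1)^2\,\Gamma .$$
Now use (6), a union bound over at most $2^d$ sets, and (2). ∎

## Discussion and Future Directions

When $k/d\le5/9$, a nonadaptive learner loses the entire exponential benefit of entangling gates by not knowing the relevant qubits. An adaptive learner recovers that benefit without any assumption on the states.

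Three questions remain open. First, the adaptive learning bounds scale as $\epsilon^{-4}$ and $\epsilon^{-2}$, so they match in the exponent only when $1/\epsilon=2^{o(k)}$. Proposition 1(c) excludes the rate $8^k/\epsilon^2$ for estimating all marginals, but not for classification. Second, the predictor of Algorithm 1 may act on many qubits, and our proper learner pays a factor of $d$. We do not know whether proper learning can achieve base $8$ with polylogarithmic dependence on $d$. Third, both adaptive algorithms manipulate $2^d\times2^d$ matrices, and we make no claim of computational efficiency. It would be useful to obtain the same sample bounds in time $d^{O(k)}$.

## References

J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu. Pauli measurements are near-optimal for single-qubit tomography. arXiv:2507.22001, 2025.

A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 234, 2023. arXiv:2108.06312.

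S. Chen, W. Gong, and Q. Ye. Optimal tradeoffs for estimating Pauli observables. arXiv:2404.19105, 2024.

S. Chen, W. Gong, and Z. Zhang. Adaptivity can help exponentially for shadow tomography. arXiv:2412.19022, 2024.

S. Chen, B. Huang, J. Li, A. Liu, and M. Sellke. When does adaptivity help for quantum state learning? In *FOCS*, 2023.

J. Cotler and F. Wilczek. Quantum overlapping tomography. *Physical Review Letters*, 124:100401, 2020.

A. P. Das and A. Magner. Advantage of entangled learning rules in quantum measurement class learning. arXiv:2610.07328, 2026.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7, 2006.

R. D. Gill and S. Massar. State estimation for large ensembles. *Physical Review A*, 61:042312, 2000.

A. Goldar, Z. Qin, Z. Zhu, Z.-X. Gong, and M. B. Wakin. Adaptive local measurements for quantum learning can exponentially outperform nonadaptive global measurements. arXiv:2610.38922, 2026.

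M. Heidari, A. Padakandla, and W. Szpankowski. A theoretical framework for learning from quantum data. In *ISIT*, 2021.

M. Heidari and W. Szpankowski. Learning $k$-qubit quantum operators via Pauli decomposition. In *AISTATS*, 2023. arXiv:2102.05209.

H.-Y. Huang, R. Kueng, and J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics*, 16, 2020.

Z. Huang, K. Wang, and P. Xu. Worst-case sample complexity bounds for distributed inner product estimation with local randomized measurements. arXiv:2605.14256, 2026.

M. Ippoliti. Classical shadows based on locally-entangled measurements. arXiv:2305.10723, 2023.

F. G. Jeronimo, Q. Huang, and L. Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345, 2026.

A. T. Kalai and V. Kanade. Potential-based agnostic boosting. In *NIPS*, 2009.

V. Koltchinskii, K. Lounici, and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics*, 39, 2011.

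R. Kueng, H. Rauhut, and U. Terstiege. Low rank matrix recovery from rank one measurements. *Applied and Computational Harmonic Analysis*, 42, 2017.

G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Annals of Statistics*, 47, 2019.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

N. Yu. Sample efficient tomography via Pauli measurements. arXiv:2009.04610, 2020.

## Appendix: Proofs of the Technical Lemmas

### A. Proof of Lemma 5

Write $X_t=X_t'+X_t''$ and $\Psi_t=\Psi(G_t)$. Since $\|X_t\|\le24N^2$, a small constant in $\eta$ ensures $\|\eta X_t\|\le\epsilon/4$. Hence $\|G_t+\eta X_t\|\le1-\epsilon/4$.

**Clipping:** We have $\Psi(G)=\sum_yp_y\operatorname{tr}(\rho_y\psi_y(G))$, where
$$\psi_y(g)=yg-\frac{\epsilon^2}{1-g}-\frac{\epsilon^2}{1+g}.$$
On $[1-\epsilon/2,1)$, the derivative satisfies $\psi_y'\le1-4+\epsilon^2<0$. Symmetrically, $\psi_y'>0$ on $(-1,-1+\epsilon/2]$. So $\psi_y(\operatorname{clip}g)\ge\psi_y(g)$ for both labels and all $g\in(-1,1)$. By functional calculus, clipping does not decrease $\Psi$.

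**One step:** Apply the identity
$$(A-\Delta)^{-1}=A^{-1}+A^{-1}\Delta A^{-1}+A^{-1}\Delta(A-\Delta)^{-1}\Delta A^{-1}$$
with $A=I\mp G_t$ and $\Delta=\pm\eta X_t$. Here $(A-\Delta)^{-1}\le(4/\epsilon)I$. With $K_\pm$ evaluated at $G_t$, we obtain
$$\Psi_{t+1}\ge\Psi_t+\eta U_t-\frac{4\eta^2}\epsilon Z_t,\tag{9}$$
where
$$U_t=\operatorname{tr}(R_tX_t),\qquad Z_t=\operatorname{tr}\big((K_+\rho K_++K_-\rho K_-)X_t^2\big).$$

**Moments:** Let $\mathbb E_t$ denote expectation given the steps before $t$. We have $\mathbb E_tX_t''=\operatorname{tr}(R_tG_t)G_t$ and $|\operatorname{tr}(R_tX_t'')|\le12|\operatorname{tr}(R_tG_t)|$. Also $\|R_t\|_1\le9$ and $X_t^2\le2(X_t')^2+2(X_t'')^2$. Together with Lemma 4, these give
$$\mathbb E_tU_t=\gamma_t^2,\qquad \mathbb E_tU_t^2\le CN^3\gamma_t^2,\qquad |U_t|\le CN^2,$$
$$0\le Z_t\le CN^4,\qquad \mathbb E_tZ_t\le CN^3 .$$

**Concentration:** Let $\Pi_t=\pi_1+\dots+\pi_t=(t/T)^2$ and $\mu=c/N^3$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
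$$\mathbb E_te^{-\mu\Pi_tU_t}\le e^{-\mu\Pi_t\gamma_t^2/2}.$$
Since $e^x\le1+2x$ on $[0,1]$, we also have $\mathbb E_te^{Z_t/(CN^4)}\le e^{2/N}$. Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-2\beta$,
$$\sum_t\Pi_tU_t\ge\frac12\sum_t\Pi_t\gamma_t^2-CN^3\lambda,\qquad \sum_tZ_t\le C(TN^3+N^4\lambda).$$

**Summation:** Multiply (9) by $\Pi_t$ and sum over $t$. Summation by parts gives
$$\Psi_{T+1}-\sum_t\pi_t\Psi_t\ge\frac\eta2\sum_t\Pi_t\gamma_t^2-C\eta N^3\lambda-\frac{C\eta^2}\epsilon(TN^3+N^4\lambda).$$
The last two terms are $O(\epsilon)$, because $\eta N^3\lambda\le\epsilon^3$ and $\eta T\le2/\epsilon$. Finally, $\pi_t^2/\Pi_t\le4/T^2$, so the AM–GM inequality yields
$$5\sum_t\pi_t\gamma_t\le\frac\eta2\sum_t\Pi_t\gamma_t^2+\frac{25}{2\eta}\sum_t\frac{\pi_t^2}{\Pi_t}\le\frac\eta2\sum_t\Pi_t\gamma_t^2+50\epsilon .$$
Combining the last two displays proves the lemma. ∎

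### B. Proof of Lemma 6

Let $\theta=24\epsilon$, draw $J$ uniformly, and put $H=\theta W_J$. When $\|H\|<1$, consider the instance
$$p_{\pm1}=\tfrac12,\qquad \rho_y=2^{-d}(I+yH).$$
These are states because $H$ is traceless, and $F=2^{-d}H$. To restrict attention to valid instances, we use the cutoff
$$\chi(z)=\min\{1,\max\{0,\,2-4\|H\|\}\}.$$
It equals one when $\|H\|\le1/4$ and vanishes when $\|H\|\ge1/2$. It is Lipschitz, and $|\partial_P\chi|\le4\theta\alpha_P$ almost everywhere, where $\partial_P=\partial/\partial z_P$. Let $G$ be the output of a learner that uses $n$ samples. We bound $\mathbb E[\chi\,\tau(W_JG)]$ from both sides.

**Bounding from below:** We have $\mathbb E\tau(W_J^2)=1$, and Wick's formula gives $\mathbb E\tau(W_J^4)\le3$. By Hölder's inequality, $\mathbb E\tau|W_J|\ge1/\sqrt3$. The Cauchy–Schwarz and Markov inequalities give
$$\mathbb E\big[(1-\chi)\tau|W_J|\big]\le\mathbb P\{\|H\|>1/4\}^{1/2}\le\sqrt{4\theta K}.$$
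Hence $\mathbb E[\chi\,\tau|W_J|]\ge1/2$ when $\epsilon K$ is small enough.

On each valid instance, (1) implies that with probability at least $2/3$,
$$\tau(W_JG)\ge\tau|W_J|-2\epsilon/\theta .\tag{10}$$
In all cases $\tau(W_JG)\ge-\tau|W_J|$. Therefore
$$\mathbb E[\chi\,\tau(W_JG)]\ge\tfrac13\mathbb E\big[\chi\,\tau|W_J|\big]-\tfrac1{12}\ge\tfrac1{12}.\tag{11}$$

**Bounding from above:** Put $g_P=\tau(PG)$, so that $\sum_Pg_P^2\le1$. Let $D_P$ be the derivative in $z_P$ of the log-likelihood of the learner's transcript. Gaussian integration by parts, followed by Cauchy–Schwarz, gives
$$\mathbb E[\chi\,\tau(W_JG)]=\sum_{P\in\mathcal P_J}\alpha_P\,\mathbb E\big[(\partial_P\chi+\chi D_P)g_P\big]\le4\theta+\Big(\mathbb E\Big[\chi\sum_{P\in\mathcal P_J}\alpha_P^2D_P^2\Big]\Big)^{1/2}.\tag{12}$$

For fixed $(J,z)$, the score $D_P$ is a sum of $n$ martingale differences, one for each sample, so their second moments add. Suppose that a sample with label $y$ is measured with a POVM $\{M_x\}$, and let $\omega_x=M_x/\operatorname{tr}M_x$. For continuous outcomes, read the sums below as integrals.

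When $\chi>0$, outcome $x$ has probability $\tau(M_x(I+yH))\ge\tau(M_x)/2$. The derivative of this probability in $z_P$ is $y\theta\alpha_P\tau(M_x)\operatorname{tr}(\omega_xP)$. Given the past, this sample therefore contributes at most
$$2\theta^2\sum_x\tau(M_x)\,Q_J(\omega_x)\tag{13}$$
to the expectation of $\sum_{P\in\mathcal P_J}\alpha_P^2D_P^2$.

Since $\sum_x\tau(M_x)=1$, the quantity (13) is always at most $2\theta^2\max_{J,\omega}Q_J(\omega)$. For a nonadaptive learner, the POVMs are independent of $(J,z)$, because the labels are. We may then bound $\chi$ by one and average (13) over $J$, obtaining at most $2\theta^2\max_\omega\mathbb E_JQ_J(\omega)$. In both cases, (11) and (12) give
$$\tfrac1{12}\le4\theta+\theta\sqrt{2nB}.$$
For small $\theta$, this implies $n\ge c/(B\epsilon^2)$. ∎

### C. Proof of Lemma 7

(a) Form a random set $E\subseteq[d]$ by including each qubit independently with probability $2p$. Its purity satisfies
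$$1\ge\operatorname{tr}(\omega_E^2)=2^{-|E|}\sum_{\operatorname{supp}P\subseteq E}\operatorname{tr}(\omega P)^2 .$$
After averaging over $E$, a Pauli operator of weight $w$ has coefficient $p^w(1-p)^{d-w}$.

(b) Let $U\sim\mathrm{Bin}(d,k/d)$ and, given $U$, let $X\sim\mathrm{Bin}(U,0.9)$. Then $X\sim\mathrm{Bin}(d,p)$. For $w\le k$, Bayes' rule gives
$$\frac{b_{k,0.9}(w)}{b_{d,p}(w)}=\frac{\mathbb P\{U=k\mid X=w\}}{\mathbb P\{U=k\}}.$$
The denominator is at least $c/\sqrt k$, since $k$ is a mode of $U$ and $\operatorname{Var}U\le k$. Given $X=w$, the variable $U-w$ is $\mathrm{Bin}(d-w,r)$ with $r=0.1k/(d-0.9k)\le1/9$. Its variance is at least
$$(d-k)\,r(1-r)\ge0.1k\,(8/9)^2 .$$
A binomial variable with variance $v$ has all point probabilities at most $C/\sqrt v$. So the numerator is at most $C/\sqrt k$. ∎

### D. Proof of Proposition 1(b) and (c)

(b) Use the coefficients of (8), and follow Appendix B with every copy in the state $\rho=2^{-d}(I+H)$. Given the estimated marginals, set
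$$G=\operatorname{sign}(\hat\rho_J-I_J/N)\otimes I .$$
On the qubits of $J$ we have $\rho_J-I_J/N=\theta W_J/N$. So $\|\hat\rho_J-\rho_J\|_1\le\epsilon$ implies (10), by the same calculation as in (2). The operator $G$ now depends on $J$. This does not affect (11) or (12), since the integration by parts is done for fixed $J$. The measurements remain independent of $J$, so (8) gives $n\ge c10^k/\epsilon^2$.

(c) By appending maximally mixed qubits, it suffices to treat $d=2k$. Keep the same coefficients, but perturb all marginals at once:
$$H=\theta\sum_{1\le|P|\le k}\alpha_Pz_PP .$$
Here $\sum_P\alpha_P^2\le\binom{2k}k\le4^k$. A Hermitian Gaussian series in dimension $D$ satisfies $\mathbb E\|\sum_iz_iA_i\|\le C\sqrt{\log(2D)}\,\|\sum_iA_i^2\|^{1/2}$ (Tropp, 2012). Hence $\mathbb E\|H\|\le C\theta\sqrt k\,2^k$, which is a small constant when $\epsilon\le c3^{-k}$.

Define $\chi$ from this $H$. Draw $J$ uniformly after the experiment, and define $G$ as in (b). The marginal on $J$ is again $(I_J+\theta W_J)/N$, so (10)–(13) hold as before. The state does not depend on $J$, so $J$ is independent of the POVMs even when they are adaptive. We may therefore average (13) over $J$, and (8) gives $n\ge c10^k/\epsilon^2$. ∎
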